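\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\renewcommand{\O}{{\mathcal O}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Lipschitz learning with vanishing densities]{Consistency of Lipschitz learning without a lower bound on the data density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Lipschitz learning with self-tuning weights and finitely many labels, when the density of the unlabeled data may vanish and may have unbounded support. The known continuum limit assumes a positive $C^2$ density on a torus. For each self-tuning exponent $\alpha>0$, we prove convergence for every bounded continuous density on $\R^d$ that is of class $C^{1/(2\alpha)}$ near its zeros, whatever the shape of the zero set. In the limit, labels propagate through zeros of order less than $1/(2\alpha)$ and are stopped by all other zeros. The regularity exponent is optimal. For $\alpha<1/4$ we also find the exact condition on the bandwidth $h_n\to0$: consistency holds for all smooth bounded densities if and only if $nh_n^{d+m}(\log n)^m\to\infty$, where $m$ is the largest even integer less than $1/(2\alpha)$.
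\end{abstract}

\maketitle

\section{Introduction}

Semi-supervised learning tries to make up for a shortage of labels by using the geometry of a large unlabeled data set. Its usual justification is that classes form clusters, separated by regions that contain little or no data. A consistency theory should therefore cover data whose density vanishes in some places, and should say whether labels are carried across those places.

In the graph-based approach, the data are the vertices $\X$ of a graph with weights $w(x,y)\geq0$, and labels $g$ given on $\O\subset\X$ are extended to $\X$. The harmonic extension \cite{ZGL} degenerates when $\O$ is fixed and $\X$ grows \cite{NSZ,EA}. \emph{Lipschitz learning} \cite{KRSS} solves instead the graph $\infty$-Laplace equation
\begin{equation}\label{eq:graph}
\max_{y\in\X}w(x,y)(u(y)-u(x))+\min_{y\in\X}w(x,y)(u(y)-u(x))=0\quad\text{for }x\in\X\setminus\O,
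\end{equation}
with $u=g$ on $\O$.

Calder \cite{Calder} found the continuum limit of \eqref{eq:graph} for \emph{self-tuning} weights, in which a kernel of bandwidth $h_n$ is multiplied by the degrees of both endpoints raised to a power $\alpha$. For a $C^2$ kernel and a positive $C^2$ density $\rho$ on the flat torus, the limit is the viscosity solution of
\begin{equation}\label{eq:pde}
\Delta_\infty u+2\alpha\nabla\log\rho\cdot\nabla u=0.
\end{equation}
For $n$ independent samples, his hypotheses hold when $nh_n^{3d/2}$ and $nh_n^{d+2}$ both grow faster than $\log n$.

Later work has concentrated on $\alpha=0$. Roith and Bungert \cite{RB} proved $\Gamma$-convergence of the graph Lipschitz constant whenever the holes in the data are of size $o(h_n)$. Bungert, Calder and Roith proved uniform convergence rates under the same condition \cite{BCR1}, and then at the connectivity scale for uniform samples \cite{BCR2}. Their method reduces the problem to the convergence of graph distances, and they suggest in \cite{BCR1} that self-tuning weights can be treated by weighting length with $\rho^{-2\alpha}$. Distances of this kind have a literature of their own, see \cite{SO,HDH,GJS,Taupin}. In all these results on Lipschitz learning, the data fill a bounded domain at the scale $h_n$. We know of no continuum limit for \eqref{eq:graph} that covers general densities with zeros.

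Zeros cause three difficulties. The drift in \eqref{eq:pde} is singular, and the equation does not tell us whether the two sides of a zero set interact. The graph need not be connected. Finally, the learned functions need not be uniformly Lipschitz, and the zero set can be very irregular even for a smooth density.

In this paper we remove the lower bound on $\rho$ and the compactness of the domain. We show that the exponent $q=1/(2\alpha)$ governs the problem. Zeros of order less than $q$ transmit labels and all other zeros block them, and $C^q$ regularity near the zeros is enough for convergence. We also determine how much data is needed for the transmission to take place. The graph crosses the zero set through rare chains of points, and enough of these exist even in a regime where a typical ball of radius $h_n$ around a zero is empty. Examples show that the regularity exponent and the condition for crossing are both optimal.

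\section{Main results}\label{sec:main}

Throughout, $d\geq2$ and $\alpha>0$, and we write $q=1/(2\alpha)$. The letters $C,c$ stand for positive constants that do not depend on $n$ and may differ between occurrences. We often write $h$ for $h_n$.

Let $\rho$ be a bounded continuous probability density on $\R^d$, and let $U=\{\rho>0\}$. Let $X_n$ consist of the first $n$ terms of an \emph{i.i.d.}~sequence with density $\rho$. Fix a nonempty finite set $\O\subset U$ and labels $g:\O\to\R$, and put $\X_n=X_n\cup\O$. The kernel $\Phi:[0,\infty)\to[0,\infty)$ is bounded and left-continuous, with $\Phi\geq1$ on $[0,1)$ and $\Phi=0$ on $(2,\infty)$. Following \cite{Calder}, we define
\[
\sigma_n(x,y)=\Phi\Big(\frac{|x-y|}{h_n}\Big),\quad
d_n(x)=\frac{1}{C_\Phi nh_n^d}\sum_{y\in\X_n}\sigma_n(x,y),\quad
w_n(x,y)=d_n(x)^\alpha d_n(y)^\alpha\sigma_n(x,y).
\]
The normalization $C_\Phi=\int_{\R^d}\Phi(|z|)\,dz$ has no effect on \eqref{eq:graph}. Two distinct vertices form an edge if $\sigma_n(x,y)>0$. Let $\X_n^*$ be the set of vertices connected to $\O$. On $\X_n^*$, equation \eqref{eq:graph} with weights $w_n$ has a unique solution $u_n$ equal to $g$ on $\O$, and $\min g\leq u_n\leq\max g$ there \cite[Section 3]{Calder}. We set $u_n=0$ at the other vertices.

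We now describe the limit. For a rectifiable curve $\gamma$ in $\R^d$ and for $x,y\in\R^d$, let
\[
\ell(\gamma)=\int_\gamma\rho^{-2\alpha}\,ds,\qquad D(x,y)=\inf\{\ell(\gamma):\gamma\text{ joins }x\text{ to }y\},
\]
where $0^{-2\alpha}=\infty$. Curves are allowed to meet the zeros of $\rho$. The set
\[
\Omega=\{x\in\R^d: D(x,\O)<\infty\}
\]
splits into finitely many classes of points at finite distance from each other. Each class is a length space for $D$ and contains a label. We write $\Lip_Av$ for the Lipschitz constant of $v$ on $A$ with respect to $D$.

\begin{definition}\label{def:AM}
The function $u:\Omega\to\R$ is the one that, on each class $\Omega_0$, is $D$-Lipschitz, equals $g$ on $\O\cap\Omega_0$, and satisfies $\Lip_Wu=\Lip_{\partial W}u$ for every open $W\subset\Omega_0\setminus\O$. Open sets and boundaries refer to $(\Omega_0,D)$.
\end{definition}

Such a function is called an absolutely minimal extension. Peres, Schramm, Sheffield and Wilson \cite[Theorem 1.4]{PSSW} proved that every bounded Lipschitz function on a nonempty subset of a length space has exactly one, so $u$ is well defined.

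For $p>0$ we write $C^p$ for $C^{j,p-j}$, where $j$ is the largest integer less than $p$. Suppose that $\rho$ is $C^q$ near a zero $z$. We call $z$ \emph{shallow} if $\nabla^k\rho(z)\neq0$ for some integer $k<q$, and the least such $k$ is the \emph{order} of $z$. Since $\rho\geq0$, the order is even. All other zeros are \emph{deep}.

\begin{theorem}\label{thm:main}
Assume that $\rho$ is $C^q$ in a neighborhood of each of its zeros. Let $m\geq0$ be an even integer such that no shallow zero has order greater than $m$. Suppose that
\begin{equation}\label{eq:h1}
h_n\to0,\qquad \frac{nh_n^d}{\log n}\to\infty,
\end{equation}
and
\begin{equation}\label{eq:h2}
nh_n^{d+m}(\log n)^m\to\infty.
\end{equation}
Then the following hold almost surely.
\begin{enumerate}
\item[(i)] For every compact $K\subset\Omega\cap U$ we have $\X_n\cap K\subset\X_n^*$ for large $n$, and
\begin{equation}\label{eq:conv}
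\max_{\X_n\cap K}|u_n-u|\longrightarrow0.
\end{equation}
\item[(ii)] Suppose also that either $\inf\{\Phi(t):\Phi(t)>0\}>0$ or $nh_n^{d+m}/\log n\to\infty$. Then $\max_{\X_n^*\cap K}|u_n-u|\to0$ for every compact $K\subset\Omega$.
\end{enumerate}
\end{theorem}

The largest even integer less than $q$ is an admissible $m$ for every $\rho$. The next result shows that \eqref{eq:h2} cannot be weakened at all.

\begin{theorem}\label{thm:band}
Let $m$ be even with $2\leq m<q$, and let $h_n\to0$ be a sequence that violates \eqref{eq:h2}. There are a density $\rho\in C_c^\infty(\R^d)$ whose shallow zeros have order $m$, two labels, and a closed ball $K\subset\Omega\cap U$, for which \eqref{eq:conv} fails almost surely.
\end{theorem}

The exponent $q$ cannot be lowered either.

\begin{theorem}\label{thm:reg}
In each of the following statements, $\rho$ has compact support and belongs to $C^p$ for all $p<q$, there are two labels, and $K\subset\Omega\cap U$ is a closed ball.
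\begin{enumerate}
\item[(i)] There is a density for which \eqref{eq:conv} fails, even in probability, for every sequence $h_n$ satisfying \eqref{eq:h1}.
\item[(ii)] For every sequence $h_n\to0$ with $nh_n^{d+q}\geq\log n$, there is a density for which, almost surely, $\min_{\X_n\cap K}u_n$ has no limit. In particular, \eqref{eq:conv} fails with any continuous function in place of $u$.
\end{enumerate}
\end{theorem}

\begin{remark}
We will see that $\Omega$ is obtained by deleting the deep zeros from $\R^d$ and keeping the components that contain a label. If $\alpha\geq1/4$, there are no shallow zeros, and Theorem \ref{thm:main} applies to every bounded $C^2$ density under \eqref{eq:h1} alone. The same is true for every $\alpha>0$ when $\rho$ has no zeros, as for Gaussian mixtures. By the law of large numbers and the boundedness of $u_n$ and $u$, part (i) also gives $\frac1n\sum_{x\in X_n\cap\Omega}|u_n(x)-u(x)|\to0$. The first alternative in (ii) covers unweighted kernels and truncated Gaussian kernels.
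\end{remark}

\begin{remark}
If $m\geq2$ and $h_n\to0$, then \eqref{eq:h2} implies \eqref{eq:h1}. Indeed, for large $n$ we have $nh^d\geq(h\log n)^{-m}\geq(\log n)^2$ when $h\leq(\log n)^{-2}$, and $nh^d\geq n(\log n)^{-2d}$ otherwise. So for $\alpha<1/4$, with $m$ the largest even integer less than $q$, condition \eqref{eq:h2} is \emph{necessary and sufficient} for consistency over all smooth bounded densities. For $\alpha\geq1/4$ we do not claim that \eqref{eq:h1} is necessary.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} applies without change on the flat torus. If $\rho$ is continuous and positive there, the proof uses neither the sign of $\alpha$ nor any property of the data beyond Lemma \ref{lem:kde}. It then gives uniform convergence for every real $\alpha$ and for arbitrary point clouds, provided $h_n\to0$ and
\[
r_n:=\sup_x\dist(x,\X_n)=o(h_n),\qquad R_n:=\max_{\X_n}|d_n-\rho|=o(1).
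\]
The hypotheses in \cite{Calder} are $r_n=o(h_n^{3/2})$, $R_n=o(h_n)$ and $\rho,\Phi\in C^2$. When they hold, both results apply, so $u$ is the viscosity solution of \eqref{eq:pde} found there.
\end{remark}

\subsection{Outline}
Section \ref{sec:max} contains a form of the maximum principle that needs no control of the graph far away. In Section \ref{sec:cons} we prove that the graph distance converges to $D$. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and Theorems \ref{thm:band} and \ref{thm:reg} in Section \ref{sec:ex}. Section \ref{sec:conc} lists what remains open.

\section{The maximum principle along paths}\label{sec:max}

Let $\kappa=\sup_{t>0}t\Phi(t)$. We give each edge the length
\begin{equation}\label{eq:edge}
\ell_n(x,y)=\frac{\kappa h_n}{w_n(x,y)}\geq d_n(x)^{-\alpha}d_n(y)^{-\alpha}|x-y|.
\end{equation}
The length $\ell_n$ of a path is the sum of the lengths of its edges, and $D_n$ is the resulting graph distance, with values in $[0,\infty]$. Let $\Lambda_n$ be the maximum of $|g(z)-g(z')|/D_n(z,z')$ over distinct $z,z'\in\O$, with $\Lambda_n=0$ if there is only one label.

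Steepest paths are a standard tool for \eqref{eq:graph}, see \cite{PSSW,KRSS}, and comparison with graph distance functions was proved in \cite{BCR1}. The point of the following version is the bound on the length of the path.

\begin{lemma}\label{lem:max}
Let $x,z\in\X_n^*$ with $D_n(x,z)<\infty$.
\begin{enumerate}
\item[(i)] We have $|u_n(x)-u_n(z)|\leq\Lambda_nD_n(x,z)$.
\item[(ii)] For every $b>0$ there is a path from $x$ to $\O\cup\{z\}$ along which $u_n-bD_n(z,\cdot)$ is nondecreasing, and whose length is at most $D_n(x,z)+(\max g-\min g)/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The slope of an oriented edge $(y,y')$ is $(u_n(y')-u_n(y))/\ell_n(y,y')$. By \eqref{eq:graph}, the largest slope leaving an unlabeled vertex is the negative of the smallest. Hence an edge of slope $s>0$ that ends at an unlabeled vertex can be followed by an edge of slope at least $s$. Since $u_n$ increases strictly, repeating this leads to a label. In the same way we can continue backwards to a label. The edge thus lies on a path between two labels whose slopes are all at least $s$. This gives $s\leq\Lambda_n$, and (i) follows.

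For (ii), follow a shortest path from $x$ towards $z$. Stop on reaching $z$, a label, or a vertex with an outgoing slope greater than $b$. Each edge used so far has slope at least $-b$, and reduces $D_n(z,\cdot)$ by exactly its length. If we have not reached $\O\cup\{z\}$, continue to a label along edges of slope greater than $b$. Each of these raises $D_n(z,\cdot)$ by at most its length, and their total length is at most $(\max g-\min g)/b$. In both stages $u_n-bD_n(z,\cdot)$ is nondecreasing.
\end{proof}

\section{Consistency of the graph distance}\label{sec:cons}

\subsection{Bounds that need only continuity}\label{sec:cont}
In this subsection we assume \eqref{eq:h1}, but no regularity of $\rho$ near its zeros. We work on the event of the following standard lemma, whose proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:kde}
Almost surely, $\max_{\X_n\cap K}|d_n-\rho|\to0$ for every compact $K\subset\R^d$, and $\sup_{x\in K}\dist(x,\X_n)=o(h_n)$ for every compact $K\subset U$.
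\end{lemma}

\begin{lemma}\label{lem:lower}
For infinitely many $n$, let $\gamma_n$ be a path in the $n$th graph, viewed as a polygonal curve. Suppose that the starting points and the lengths $\ell_n(\gamma_n)$ are bounded. Then a subsequence, suitably parametrized, converges uniformly to a rectifiable curve $\gamma$ with $\ell(\gamma)\leq\liminf\ell_n(\gamma_n)$. In particular, $\liminf D_n(x_n,y_n)\geq D(x,y)$ for all vertices $x_n\to x$ and $y_n\to y$.
\end{lemma}

\begin{proof}
Pass to a subsequence that realizes the lower limit. For $\delta\in(0,1)$, let $a_\delta=(1-\delta)\min\{\rho^{-2\alpha},1/\delta\}$. This function is continuous and has a positive infimum on $\R^d$. By \eqref{eq:edge} and Lemma \ref{lem:kde}, for large $n$ all edges in a given ball satisfy $\ell_n(x,y)\geq\int_{[x,y]}a_\delta\,ds$.

Take $\delta=1/2$ first. For large $n$, the part of $\gamma_n$ before its first exit from the ball has Euclidean length at most a constant that does not depend on the ball. So $\gamma_n$ never leaves a large enough ball, and its Euclidean length is bounded. The Arzel\`a--Ascoli theorem gives a limit $\gamma$. Weighted length with a continuous weight is lower semicontinuous, so $\int_\gamma a_\delta\,ds\leq\liminf\ell_n(\gamma_n)$ for each $\delta$. We let $\delta\to0$ and use monotone convergence.
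\end{proof}

\begin{lemma}\label{lem:upper}
Let $\gamma$ be a rectifiable curve in $U$ from $x$ to $y$, possibly constant. For all vertices $x_n\to x$ and $y_n\to y$ we have $\limsup D_n(x_n,y_n)\leq\ell(\gamma)$.
\end{lemma}

\begin{proof}
By inscribing polygons, we may assume that $\gamma$ is a segment. Fix $\delta\in(0,1)$. Since $\Phi$ is left-continuous, there is $T\in(0,2)$ such that $t\Phi(t)\geq(1-\delta)\kappa$ for all $t$ near $T$. Traverse $[x_n,y_n]$ in steps of size $Th$, and finish with at most four steps of size at most $h/2$. Move each point to a nearest vertex, which displaces it by $o(h)$. A step of the first kind becomes an edge $(z,z')$ of length at most $(1-\delta)^{-1}d_n(z)^{-\alpha}d_n(z')^{-\alpha}|z-z'|$. The final steps have total length $O(h)$. By Lemma \ref{lem:kde}, the sum is at most $(1-\delta)^{-1}\ell(\gamma)+o(1)$.
\end{proof}

For $x,y\in U$ we set
\[
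\overline D(x,y)=\limsup_{n\to\infty}D_n(x_n,y_n),\qquad\text{where }x_n,y_n\in\X_n,\ x_n\to x,\ y_n\to y.
\]
By Lemma \ref{lem:upper} for constant curves, this does not depend on the choice of vertices. It satisfies the triangle inequality.

\subsection{The distance $D$ near a zero}
From here until the end of Section \ref{sec:proof}, the hypotheses of Theorem \ref{thm:main} are in force. Let $V$ be the open set consisting of $U$ and the shallow zeros.

At a deep zero $z$, Taylor's theorem gives $\rho(x)\leq C|x-z|^q$, so $\rho(x)^{-2\alpha}\geq c/|x-z|$ near $z$. Hence every nonconstant curve with $\ell(\gamma)<\infty$ lies in $V$.

Now let $z$ be a shallow zero of order $k$, and put $\beta=1-2\alpha k\in(0,1)$. From $\rho(x)\leq C|x-z|^k$ we get
\begin{equation}\label{eq:Dlow}
D(z,y)\geq c|y-z|^\beta\quad\text{for }y\text{ near }z.
\end{equation}
The polynomial $e\mapsto\partial_e^k\rho(z)$ is homogeneous and nonzero, so it is nonzero on every vector of almost every orthonormal basis. Choose such a basis $e_1,\dots,e_d$. Then choose a small open cube $Q$ with center $z$ and these axes, such that $\overline Q\subset V\setminus\O$ and $|\partial^k_{e_i}\rho|\geq c$ on $Q$ for all $i$. We call $Q$ a \emph{chart of order $k$}, and write $Q'$ for the concentric open cube with half the side. For each $k$ we fix countably many charts of order $k$ whose cubes $Q'$ cover the zeros of order $k$. Constants below may depend on the chart.

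On every segment $I\subset Q$ parallel to an axis we have
\begin{equation}\label{eq:sub}
|\{x\in I:\rho(x)\leq t\}|\leq Ct^{1/k}\quad\text{for }t\geq0.
\end{equation}
This is the classical sublevel set estimate, see \cite{CCW}. Indeed, if the set has length greater than $kr$, it contains $k+1$ points at mutual distances at least $r$. The $k$th divided difference of $\rho$ at these points has modulus at most $(k+1)t/r^k$ and at least $c/k!$.

By \eqref{eq:sub}, $U$ has full measure in $Q$, and $\ell(I)\leq C\int_0^{|I|}t^{-2\alpha k}\,dt\leq C|I|^\beta$. Therefore
\begin{equation}\label{eq:Dup}
D(x,y)\leq C|x-y|^\beta\quad\text{for }x,y\in Q.
\end{equation}
We also have $D(x,y)\geq c|x-y|$ everywhere, since $\rho$ is bounded. It follows that $U$ is dense in $V$, that $D$ induces the Euclidean topology on $V$, and that the classes of $\Omega$ are the components of $V$ that meet $\O$.

\subsection{Crossing the shallow zeros}
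The next proposition is the only place where \eqref{eq:h2} is used. The layer-by-layer exploration in its second part is adapted from a familiar argument in supercritical percolation, see \cite{CCN}.

\begin{proposition}\label{prop:cross}
Let $Q$ be a chart of order $k$ and let $\beta=1-2\alpha k$. The following hold almost surely.
\begin{enumerate}
\item[(i)] $\overline D(x,y)\leq C|x-y|^\beta$ for all $x,y\in Q\cap U$.
\item[(ii)] Assume the additional hypothesis of Theorem \ref{thm:main}(ii). For each small rational $t>0$, for all large $n$, and for every $y\in\X_n^*\cap Q'$, there is a vertex $y'\in Q$ with
\[
|y-y'|\leq2t,\qquad\rho(y')\geq ct^k,\qquad D_n(y,y')\leq Ct^\beta.
\]
\end{enumerate}
The constants do not depend on $t$.
\end{proposition}

\begin{proof}
We estimate probabilities with $X_n$ replaced by a Poisson process of intensity $n\rho$. This process has exactly $n$ points with probability at least $c/\sqrt n$, and conditionally on this it has the law of $X_n$. By the Borel--Cantelli lemma, we may therefore discard events of Poisson probability $O(n^{-2})$.

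1. \emph{Rows.} Take a grid of side $s=h/(3\sqrt d)$ aligned with $Q$, and call its cubes that lie in $Q$ \emph{cells}. There are at most $Ch^{-d}\leq Cn$ cells. Two points in the same cell or in touching cells are at distance less than $h$, so $\sigma_n\geq1$ for them. A \emph{row} is a string of consecutive cells along one axis. Let $\rho_S$ be the average of $\rho$ over the cell $S$.

Suppose that $i$ cells of a row have $\rho_S\leq t$. Then $\rho\leq2t$ on at least half of their union, and \eqref{eq:sub} with Fubini's theorem gives $is^d\leq Cs^{d-1}t^{1/k}$. Hence
\begin{equation}\label{eq:rank}
\text{the $i$th smallest value of $\rho_S$ in a row is at least }c(ih)^k.
\end{equation}
Call $S$ \emph{full} if it contains at least $ns^d\rho_S/2$ sample points, and call a row full if all its cells are. A full cell is nonempty, and its vertices have $d_n\geq c\rho_S$. By picking one vertex in each cell, we see that any two vertices $x,y$ of a full row of $N$ cells satisfy
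\begin{equation}\label{eq:row}
D_n(x,y)\leq Ch\sum_S\rho_S^{-2\alpha}\leq Ch\sum_{i=1}^N(ih)^{-2\alpha k}\leq C(Nh)^\beta.
\end{equation}

2. \emph{The probability that a row is full.} By the Chernoff bound, $S$ fails to be full with probability at most $\exp(-ns^d\rho_S/8)$. By \eqref{eq:rank} we can fix $A$ so that, whenever $nh^{d+k}\geq A\log n$, all cells are full outside an event of probability $O(n^{-2})$. We call such $n$ \emph{dense}, and all other $n$ \emph{sparse}. For large sparse $n$ we have $h\leq n^{-c}$.

Put $\mu=cnh^{d+k}$ with $c$ small. By independence and \eqref{eq:rank}, a row of any length is full with probability at least
\[
P_n:=\prod_{i\geq1}\big(1-e^{-\mu i^k}\big)\geq\exp\Big(\int_0^\infty\log\big(1-e^{-\mu t^k}\big)\,dt\Big)=\exp\big(-C\mu^{-1/k}\big).
\]
Since $2\leq k\leq m$ and $nh^d\geq1$, condition \eqref{eq:h2} gives
\[
\mu^{-1/k}\leq Ch^{-1}(nh^d)^{-1/m}=C(nh^{d+m})^{-1/m}=o(\log n).
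\]
Thus $P_n\geq n^{-o(1)}$. For any fixed $\tau>0$ we conclude that
\begin{equation}\label{eq:trials}
n(1-P_n)^{ch^{-\tau}}=O(n^{-2})\quad\text{along sparse }n.
\end{equation}

3. \emph{Proof of (i).} Consider $\lceil h^{-1/2}\rceil$ parallel rows of maximal length, placed side by side along a second axis. They are full independently of each other, and there are at most $Cn$ such families. By Step 2, almost surely every family contains a full row for all large $n$.

Let $x,y\in Q\cap U$ differ in one coordinate. For large $n$ there is then a full row of at most $|x-y|/s+2$ cells, whose end cells are within $C\sqrt h$ of $x$ and $y$. So \eqref{eq:row} gives $\overline D(x,y)\leq C|x-y|^\beta$. General points $x,y\in Q\cap U$ are joined by $d$ segments parallel to the axes. After translation by almost any small vector, all endpoints of these segments lie in $Q\cap U$. We add the $d$ estimates and let the vector tend to zero, using Lemma \ref{lem:upper} near $x$ and $y$.

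4. \emph{Proof of (ii).} Call a row of $\lceil t/s\rceil$ cells an \emph{exit}. By \eqref{eq:rank} and uniform continuity, for large $n$ every exit has a cell on which $\rho\geq ct^k$. In view of \eqref{eq:row}, it suffices to show that each $y\in\X_n^*\cap Q'$ is within $o(1)$ of a vertex of a full exit, both in the Euclidean distance and in $D_n$, uniformly in $y$. This is clear for dense $n$. If $nh^{d+m}/\log n\to\infty$, all large $n$ are dense. We may therefore assume that $n$ is sparse and that $\sigma_n\geq c$ on all edges.

Let $\tau=\beta/(2d)$. Fix a cell $S$ that meets $Q'$, and let $B$ be the concentric cube of side $2h^{1-\tau}$. Fix also one of the $2d$ coordinate directions, say $e_1$. Number the layers of the grid perpendicular to $e_1$ in increasing order, with $S$ in layer $0$. Call layer $i\geq0$ \emph{active} if one of its sample points is joined to a point of $S$ by a path whose vertices lie in $B$ and in layers numbered at most $i$. In that case choose such a point $y_i$ by a fixed rule. Then test whether the following exit is full: it lies in layer $i+1$, begins at the cell adjacent to that of $y_i$, and runs in the direction $e_2$.

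The points in the layers up to $i$ determine whether $i$ is active, the point $y_i$, and the outcomes of all earlier tests. The points in layer $i+1$ are independent of these. Each test therefore succeeds with conditional probability at least $P_n$. The probability that there are at least $N$ tests and the first $N$ all fail is at most $(1-P_n)^N$. By \eqref{eq:trials} and a union bound, we may assume that some test succeeds for every cell $S$ and every direction that have at least $ch^{-\tau}$ active layers.

Now let $y\in\X_n^*\cap Q'$, and let $S$ be its cell. A path from $y$ to $\O$ leaves $B$. Before doing so, it advances by at least $h^{1-\tau}-3h$ in one of the $2d$ directions, in steps of size at most $2h$. Each time it enters a layer higher than all its previous ones, that layer is active. So there are at least $ch^{-\tau}$ active layers, and $y$ is joined inside $B$ to a point $y_i$ adjacent to a full exit.

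A path from $y$ to $y_i$ in $B$ with the fewest edges has at most two vertices in each cell, so it has at most $Ch^{-d\tau}$ edges. Every vertex has $d_n\geq c/(nh^d)$, because it contributes to its own degree. As $n$ is sparse, each edge has length at most $Ch(nh^d)^{2\alpha}\leq Ch^\beta(\log n)^{2\alpha}$. The graph distance from $y$ to the exit is thus at most $Ch^{\beta/2}(\log n)^{2\alpha}$, and the Euclidean distance is at most $Ch^{1-\tau}$. Both tend to zero, since $h\leq n^{-c}$.
\end{proof}

\subsection{Convergence of the distance}
We now work on the event where Proposition \ref{prop:cross} holds for all our charts. Its first part loses a constant factor, and a curve may meet the zero set infinitely often. The matching lower bound \eqref{eq:Dlow} shows that this costs nothing in the limit.

\begin{theorem}\label{thm:dist}
For all $x,y\in U$ and all vertices $x_n\to x$ and $y_n\to y$, we have $D_n(x_n,y_n)\to D(x,y)$ in $[0,\infty]$.
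\end{theorem}

\begin{proof}
By Lemma \ref{lem:lower}, it suffices to prove $\overline D(x,y)\leq T$ for every nonconstant curve $\gamma$ from $x$ to $y$ with $T=\ell(\gamma)<\infty$. Such a curve lies in one component $V_0$ of $V$. By Lemma \ref{lem:upper} and Proposition \ref{prop:cross}(i), each point of $V_0$ has a neighborhood in which $\overline D$, between points of $U$, is bounded by a constant times a positive power of the Euclidean distance. Since $V_0$ is connected and $U$ is dense in it, $F=\overline D(x,\cdot)$ is finite on $V_0\cap U$ and extends continuously to $V_0$.

Parametrize $\gamma$ by $\ell$-length on $[0,T]$, and put $f=F\circ\gamma$ and $Z=\{t:\rho(\gamma(t))=0\}$. The curve spends zero Euclidean arclength on the zeros of $\rho$, and $\ell$-length is an absolutely continuous function of arclength. So the closed set $Z$ has measure zero. By Lemma \ref{lem:upper}, $f$ is $1$-Lipschitz on each component of $[0,T]\setminus Z$. Hence $f([0,T]\setminus Z)$ has measure at most $T$.

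Let $t\in Z$, and let $k$ be the order of $z=\gamma(t)$. Using a chart of order $k$ that contains $z$, and then \eqref{eq:Dlow}, we find for $t'$ near $t$ that
\[
|f(t')-f(t)|\leq C|\gamma(t')-z|^{1-2\alpha k}\leq C_tD(z,\gamma(t'))\leq C_t|t'-t|.
\]
So $Z$ is a countable union of sets on which $f$ is Lipschitz, and $f(Z)$ has measure zero. The interval $f([0,T])$ therefore has length at most $T$. It contains $f(0)=0$ and $f(T)=\overline D(x,y)$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

We identify the limit by comparison with distance functions, as in \cite{CDP,PSSW,BCR1}. The graph is under no control near the deep zeros or in the tails of $\rho$, but the paths of Lemma \ref{lem:max} are too short to go there.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a class $\Omega_0$ of $\Omega$.

1. \emph{Compactness.} By Lemma \ref{lem:lower}, $\Lambda_n$ is bounded. By Theorem \ref{thm:dist}, vertices that converge to a point of $\Omega_0\cap U$ are eventually connected to $\O$. This gives the first assertion of (i). By Lemma \ref{lem:max}(i) and Theorem \ref{thm:dist},
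\[
\limsup_{n\to\infty}|u_n(x_n)-u_n(y_n)|\leq CD(x,y)
\]
whenever $x_n\to x$ and $y_n\to y$ with $x,y\in\Omega_0\cap U$. A diagonal argument on a countable dense set shows that every subsequence has a further subsequence, and a $D$-Lipschitz function $v$, such that
\begin{equation}\label{eq:v}
u_n(x_n)\to v(x)\quad\text{whenever }\X_n\ni x_n\to x\in\Omega_0\cap U.
\end{equation}
By density, $v$ extends to a $D$-Lipschitz function on $\Omega_0$. It equals $g$ on $\O\cap\Omega_0$. Part (i) will follow once we show that $v=u$.

2. \emph{Comparison.} Let $W\subset\Omega_0\setminus\O$ be open and nonempty. Its boundary in $\Omega_0$ is nonempty, since $\Omega_0$ is connected. For $z\in\Omega_0$ and $b>0$, put $\psi=v-bD(z,\cdot)$. We claim that
\begin{equation}\label{eq:comp}
\psi(x)\leq\sup_{\partial W\cup\{z\}}\psi\quad\text{for all }x\in W.
\end{equation}
Both sides are continuous in $x$ and $z$, so we may assume that $x,z\in U$ and $x\neq z$.

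Take vertices $x_n\to x$ and $z_n\to z$, and let $\gamma_n$ be the paths given by Lemma \ref{lem:max}(ii). Their lengths are bounded, by Theorem \ref{thm:dist}. By Lemma \ref{lem:lower}, a subsequence converges to a curve $\gamma$ from $x$ to $\O\cup\{z\}$ with $\ell(\gamma)<\infty$. This curve is nonconstant and lies in $\Omega_0$. Each point $y\in\gamma\cap U$ is a limit of vertices $y_n$ of $\gamma_n$, and
\[
u_n(y_n)-bD_n(z_n,y_n)\geq u_n(x_n)-bD_n(z_n,x_n).
\]
By \eqref{eq:v} and Theorem \ref{thm:dist}, $\psi(y)\geq\psi(x)$. Since $\ell(\gamma)<\infty$, the points of $U$ are dense in $\gamma$. Hence $\psi\geq\psi(x)$ on all of $\gamma$. The curve ends at $z$ or meets $\partial W$, which proves \eqref{eq:comp}. The same argument applies to $-v$.

3. \emph{Identification.} Let $b>\Lip_{\partial W}v$. If $z\in\partial W$, the right side of \eqref{eq:comp} equals $v(z)$. Using both $v$ and $-v$, we get
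\[
|v(x)-v(z)|\leq bD(x,z)\quad\text{for }x\in W,\ z\in\partial W.
\]
This shows that the right side of \eqref{eq:comp} also equals $v(z)$ when $z\in W$. A second use of \eqref{eq:comp} gives $\Lip_Wv\leq b$. Thus $\Lip_Wv\leq\Lip_{\partial W}v$, and the opposite inequality holds by continuity. By the uniqueness theorem quoted after Definition \ref{def:AM}, $v=u$. This proves (i).

4. \emph{Convergence at the shallow zeros.} For (ii) it suffices to show, along any subsequence, that $u_n(y_n)\to u(y)$ whenever $\X_n^*\ni y_n\to y\in\Omega$. By (i) we may assume that $y$ is a shallow zero, so $y\in Q'$ for a chart $Q$ with $\overline Q\subset\Omega$. Fix a small rational $t$, and let $y_n'$ be the vertex that Proposition \ref{prop:cross}(ii) assigns to $y_n$. These vertices lie in the compact set $\overline Q\cap\{\rho\geq ct^k\}$, so $u_n(y_n')-u(y_n')\to0$ by (i). Lemma \ref{lem:max}(i) and \eqref{eq:Dup} now give $\limsup|u_n(y_n)-u(y)|\leq Ct^\beta$. We let $t\to0$.
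\end{proof}

\section{Analytic examples}\label{sec:ex}

In this section we write $x=(x_1,x')\in\R\times\R^{d-1}$, and $e_1$ is the first standard basis vector.

\subsection{Two clusters separated by a wall}

\begin{proof}[Proof of Theorem \ref{thm:band}]
There is $A$ such that $nh^{d+m}(\log n)^m\leq A$ for infinitely many $n$. We consider only these $n$, and along them $h\log n\to0$. Let $\rho(x)=\phi(x_1)\chi(x')$, where $\phi$ and $\chi$ are smooth probability densities. We take $\chi$ positive exactly on the open unit ball $B$, and $\phi$ positive exactly on $(-2,2)\setminus\{0\}$, with $\phi(t)=\eta t^m$ near $0$. The constant $\eta>0$ is chosen below. Set $g(\pm e_1)=\pm1$. The shallow zeros form the wall $\{0\}\times B$ and have order $m$, and $\Omega=(-2,2)\times B$.

In the slab $\Sigma=\{|x_1|\leq5h\log n\}$ we have $\rho\leq C\eta(h\log n)^m$ for large $n$, with $C$ independent of $\eta$. If $\eta$ is small, then
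\[
n\int_{\Sigma\cap B(x,2h)}\rho\,dy\leq C\eta A\leq e^{-1}\quad\text{for all }x.
\]
The expected number of self-avoiding paths in $\Sigma$ with $N=\lceil3\log n\rceil$ edges is therefore at most $ne^{-N}\leq n^{-2}$. A self-avoiding path between the labels has at least $5\log n-2$ consecutive edges in $\Sigma$. So almost surely the labels lie in different components for all large $n$ under consideration, and $u_n$ takes only the values $-1$, $0$ and $1$.

On the other hand, $u$ is continuous on the connected set $\Omega$. Hence $1/3\leq u\leq2/3$ on some closed ball $K\subset\Omega\cap U$. This ball eventually contains sample points, so \eqref{eq:conv} fails.
\end{proof}

If $\chi$ is largest at the origin, the segment between the labels is a shortest curve for $D$, and
\[
u(te_1)=-1+2\,\frac{\int_{-1}^t\phi^{-2\alpha}}{\int_{-1}^1\phi^{-2\alpha}}\qquad(|t|\leq1).
\]
Near the wall, $u(te_1)-u(0)$ is a multiple of $\operatorname{sgn}(t)|t|^{1-2\alpha m}$. So the limit in Theorem \ref{thm:main} need not be Lipschitz in the Euclidean sense.

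\subsection{Two clusters joined by a neck}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $\theta:\R\to[0,1]$ be smooth with all derivatives bounded. For $0<|t|<1/e$ put
\[
L(t)=\log(1/|t|),\qquad\omega(t)=|t|\,L(t)^{-(2q+1)\theta(\log L(t))}.
\]
Take smooth cutoffs $\zeta$ and $\chi$ with values in $[0,1]$. Here $\zeta$ is supported in $(-1/e,1/e)$ and equals $1$ on $[-1/4,1/4]$, while $\chi$ is supported in $\{|x'|<1\}$ and equals $1$ on $\{|x'|\leq1/2\}$. Define
\[
\rho(x)=c_0\,\zeta(x_1)\,|x_1|^qL(x_1)^{2q}\,\chi\big(x'/\omega(x_1)\big),
\]
with $\rho=0$ on $\{x_1=0\}$ and $c_0$ a normalizing constant. The support lies in the cone $|x'|\leq|x_1|$, and $\rho$ is smooth away from the origin. Each differentiation costs at most a factor $CL(x_1)^{2q+1}/|x_1|$. So $|\nabla^j\rho(x)|\leq C_{j,p}|x|^{p-j}$ for all $j$ and all $p<q$, and $\rho\in C^p$ for all $p<q$.

Put $x_\pm=\pm e_1/5$ and $g(x_\pm)=\pm1$. Let $K\subset U$ be a small closed ball centered at $x_+$. On the axis between the labels, $\rho^{-2\alpha}$ is a multiple of the integrable function $|t|^{-1}L(t)^{-2}$. Hence $D_0=D(x_-,x_+)$ is finite, and $u$ has Lipschitz constant $2/D_0$. A nearly shortest curve between the labels meets $\partial K$ at a point $y$ with $D(x_-,y)<D_0$, and there $u(y)<1$. So $u$ is not identically $1$ on $K$.

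In both parts of the theorem \eqref{eq:h1} holds, so Sections \ref{sec:max} and \ref{sec:cont} apply. Let $s_n=\log L(h_n)$. We call $n$ \emph{narrow} if $\theta=1$ on $[s_n-1,s_n+1]$, and \emph{wide} if $\theta=0$ there. This interval contains $\log L(t)$ whenever $h^2\leq|t|\leq\sqrt h$.

1. \emph{Narrow $n$.} The slab $\{|x_1|\leq4h\}$ has probability at most
\[
C\int_0^{4h}t^qL(t)^{2q}\omega(t)^{d-1}\,dt\leq Ch^{d+q}/L(h).
\]
If $N_n$ is the number of sample points in it, then $N_n/(nh^{d+q})\to0$ in probability. A path between the labels has an edge with both endpoints in $\{|x_1|\leq2h\}$. These endpoints have degree at most $CN_n/(nh^d)$, so
\[
D_n(x_-,x_+)\geq c\Big(\frac{N_n}{nh^{d+q}}\Big)^{-1/q}.
\]
Thus $\Lambda_n\to0$ in probability. By Lemmas \ref{lem:max}(i) and \ref{lem:upper}, $\max_{\X_n\cap K}|u_n-1|\to0$ in probability along narrow $n$. The choice $\theta\equiv1$ proves (i).

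2. \emph{Wide $n$.} Assume that $nh^{d+q}\geq\log n$. Let $t_i=(2i+1)h/4$, for all integers $i$ with $|t_i|\leq1/5$, and let $B_i=B(t_ie_1,h/20)$. We have $\omega(t)=|t|$ for $h^2\leq|t|\leq\sqrt h$, and $\omega(t)\geq\sqrt h\,L(h)^{-2q-1}$ for larger $|t|$. So for large $n$ we have $\omega(x_1)\geq h/5$ on $B_i$, and therefore
\[
\rho\geq c|t_i|^qL(t_i)^{2q}\geq ch^qL(h)^{2q}\quad\text{on }B_i.
\]
The expected number of sample points in $B_i$ is at least $cL(h)^{2q}\log n$. By the Chernoff bound, almost surely every $B_i$ contains at least half of its expected number, for all large wide $n$. The vertices in $B_i$ then have $d_n\geq c|t_i|^qL(t_i)^{2q}$. Choosing one in each ball gives
\[
D_n(x_-,x_+)\leq C\sum_i\frac{h}{|t_i|L(t_i)^2}\leq C,
\]
so $\Lambda_n\geq c$. A shortest path between the labels has a vertex $y_n\in K$ with $|y_n-x_+|\geq c$, and $D_n(x_+,y_n)\geq c$ by Lemma \ref{lem:lower}. By Lemma \ref{lem:max}(i),
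\[
u_n(y_n)\leq-1+\Lambda_nD_n(x_-,y_n)=1-\Lambda_nD_n(x_+,y_n)\leq1-c.
\]

3. Since $s_n\to\infty$, we can choose $\theta$ so that infinitely many $n$ are narrow and infinitely many are wide. Almost surely, $\min_{\X_n\cap K}u_n$ tends to $1$ along a subsequence of the narrow indices, and is at most $1-c$ for all large wide indices. This proves (ii).
\end{proof}

\section{Conclusions}\label{sec:conc}

With a positive self-tuning exponent, Lipschitz learning has a continuum limit for every smooth bounded density, with no lower bound and no condition on the support. The exponent $\alpha$ decides which gaps in the data separate clusters: a zero blocks the labels exactly when the density vanishes there to order at least $1/(2\alpha)$. The same number is the optimal regularity exponent, and \eqref{eq:h2} is the exact requirement for crossing the other zeros. We have not obtained convergence rates. Vanishing densities with $\alpha\leq0$, and the behavior of $u_n$ on clusters that contain no label, are also left open.

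\appendix
\section{Kernel density estimates}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:kde}]
The argument is the one in \cite{Calder}, with continuity in place of a Taylor expansion. Let $x$ be a label, or condition on one sample point $x$. The labels and $x$ itself contribute $O(1/(nh^d))$ to $d_n(x)$. The other terms $\sigma_n(x,y)$ are independent and bounded, and have variance at most $Ch^d$ because $\rho$ is bounded. For fixed $\delta\in(0,1)$ and large $n$, Bernstein's inequality shows that
\[
\Big|d_n(x)-C_\Phi^{-1}\int\Phi(|z|)\rho(x+hz)\,dz\Big|\leq\delta
\]
outside an event of probability $2\exp(-c\delta^2nh^d)$. By \eqref{eq:h1}, this bound remains summable in $n$ after a union bound over the vertices. The second term on the left converges to $\rho(x)$ locally uniformly. This gives the first claim.

A compact set $K\subset U$ has a neighborhood on which $\rho\geq c$. Cover $K$ by at most $C(\delta h)^{-d}$ cubes of side $\delta h$ in this neighborhood. Each is empty with probability at most $\exp(-c\delta^dnh^d)$, and the union bound is again summable. We conclude with the Borel--Cantelli lemma, applied to a countable exhaustion of $U$ and to rational $\delta$.
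\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR1} L.~Bungert, J.~Calder and T.~Roith, \emph{Uniform convergence rates for Lipschitz learning on graphs}, IMA J. Numer. Anal. 43 (2023). arXiv:2111.12370.

\bibitem{BCR2} L.~Bungert, J.~Calder and T.~Roith, \emph{Ratio convergence rates for Euclidean first-passage percolation: applications to the graph infinity Laplacian}, Ann. Appl. Probab. 34 (2024). arXiv:2210.09023.

\bibitem{Calder} J.~Calder, \emph{Consistency of Lipschitz learning with infinite unlabeled data and finite labeled data}, SIAM J. Math. Data Sci. 1 (2019). arXiv:1710.10364.

\bibitem{CCW} A.~Carbery, M.~Christ and J.~Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc. 12 (1999).

\bibitem{CDP} T.~Champion and L.~De Pascale, \emph{Principles of comparison with distance functions for absolute minimizers}, J. Convex Anal. 14 (2007).

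\bibitem{CCN} J.~T.~Chayes, L.~Chayes and C.~M.~Newman, \emph{Bernoulli percolation above threshold: an invasion percolation analysis}, Ann. Probab. 15 (1987).

\bibitem{EA} A.~El Alaoui, X.~Cheng, A.~Ramdas, M.~J.~Wainwright and M.~I.~Jordan, \emph{Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning}, COLT, 2016.

\bibitem{GJS} P.~Groisman, M.~Jonckheere and F.~Sapienza, \emph{Nonhomogeneous Euclidean first-passage percolation and distance learning}, Bernoulli 28 (2022).

\bibitem{HDH} S.~J.~Hwang, S.~B.~Damelin and A.~O.~Hero, \emph{Shortest path through random points}, Ann. Appl. Probab. 26 (2016).

\bibitem{KRSS} R.~Kyng, A.~Rao, S.~Sachdeva and D.~A.~Spielman, \emph{Algorithms for Lipschitz learning on graphs}, COLT, 2015.

\bibitem{NSZ} B.~Nadler, N.~Srebro and X.~Zhou, \emph{Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data}, NIPS, 2009.

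\bibitem{PSSW} Y.~Peres, O.~Schramm, S.~Sheffield and D.~B.~Wilson, \emph{Tug-of-war and the infinity Laplacian}, J. Amer. Math. Soc. 22 (2009). arXiv:math/0605002.

\bibitem{RB} T.~Roith and L.~Bungert, \emph{Continuum limit of Lipschitz learning on graphs}, Found. Comput. Math. 23 (2023). arXiv:2012.03772.

\bibitem{SO} Sajama and A.~Orlitsky, \emph{Estimating and computing density based distance metrics}, ICML, 2005.

\bibitem{Taupin} J.~Taupin, \emph{Estimation of conformal metrics}, arXiv:2602.16466 (2026).

\bibitem{ZGL} X.~Zhu, Z.~Ghahramani and J.~Lafferty, \emph{Semi-supervised learning using Gaussian fields and harmonic functions}, ICML, 2003.

\end{thebibliography}
\end{document}
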